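# The General Projection Property by a Single Reflection

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear map sends the distributions with a given mean and covariance onto the distributions with the projected mean and covariance. We prove this general projection property by applying one reflection in the space of square-integrable random variables. The proof needs no matrix inverse or pseudo-inverse, no expansion of a covariance matrix, and no separate argument for singular covariances. It extends to symmetric, log-concave and symmetric linear unimodal families, and shows exactly when the projection is many-to-one. As an application, we find the least number of scenarios needed to lift a discrete worst-case distribution.

## 1 Introduction

A decision maker often knows little about an uncertain vector $\mathbf R$ beyond its mean and covariance. A cautious response is to judge each decision under the worst distribution with these moments. In portfolio selection, classification and many other problems, the loss depends only on a linear image $X^T\mathbf R$. One may then search directly for the worst distribution of that image, provided that every distribution with the projected moments comes from an admissible $\mathbf R$.

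Popescu [1] proved this when $X$ is a vector, and Chen, He and Zhang [2] gave a constructive proof of that case. Yu, Li, Schuurmans and Szepesvári [3] proved it for every matrix $X$ and every positive semidefinite covariance, and extended it to three restricted families. The closure conditions behind their extension were later formalized as *stability* by Nguyen et al. [4]. The shortest proof we know of is the one in [3]. It writes down a pre-image using a pseudo-inverse, after which one must compute the covariance of that pre-image and show that a residual term vanishes almost surely.

We replace both verifications by the fact that the diagonals of a rhombus are perpendicular. If $\mathbf s$ and $\mathbf r$ are independent and have the same first two moments, then $\mathbf s-\mathbf r$ is orthogonal to $\mathbf s+\mathbf r$, so a reflection exchanges $\mathbf s$ and $\mathbf r$. This reflection acts on the space of random variables, rather than on the space of their values. It therefore commutes with every matrix $X^T$, whatever its rank. It also preserves means and covariances, because it is an isometry that fixes the constants.

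The geometric tool is classical. Exchanging two vectors of equal length is Householder's device [5], and the version for several vectors at once is the block reflector of Schreiber and Parlett [6]. Orthogonal transformations of finite samples have been used to generate scenarios with prescribed moments [7; 8], with a Householder reflection in [8]. Starting from an independent auxiliary vector is an idea taken from [3]. Our contribution is the observation that a reflection proves the projection property, an argument we have not seen elsewhere.

## 2 The Projection Property by Reflection

We keep the notation of [3]. Thus $\mathbf R\sim(\mu,\Sigma)$ means that $\mathbf R$ has mean $\mu$ and covariance $\Sigma$, and we put $\mu_X=X^T\mu$ and $\Sigma_X=X^T\Sigma X$. Clearly $\mathbf R\sim(\mu,\Sigma)$ implies $X^T\mathbf R\sim(\mu_X,\Sigma_X)$. Equalities between random variables hold almost surely. As in [3], the probability space may be enlarged to carry independent variables.

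Let $L^2$ be the space of square-integrable real random variables, with $\langle \mathbf f,\mathbf g\rangle=\mathbb E[\mathbf f\mathbf g]$. For a finite-dimensional subspace $D$, the *reflection along $D$* is the linear map that negates $D$ and fixes $D^\perp$. It preserves inner products. We apply it to random vectors coordinate by coordinate.

**Theorem 1 (General Projection Property)** *Let $\mu\in\mathbb R^m$, $\Sigma\succeq0$, $X\in\mathbb R^{m\times d}$ and $\mathbf r\sim(\mu_X,\Sigma_X)$. Then $\mathbf r=X^T\mathbf R$ for some $\mathbf R\sim(\mu,\Sigma)$.*

**Proof:** Take any $\mathbf M\sim(\mu,\Sigma)$ independent of $\mathbf r$, and put $\mathbf s=X^T\mathbf M$. Since $\mathbf s$ and $\mathbf r$ are independent with the same first two moments, $\mathbb E[\mathbf s\mathbf s^T]=\mathbb E[\mathbf r\mathbf r^T]$ and $\mathbb E[\mathbf s\mathbf r^T]=\mu_X\mu_X^T=\mathbb E[\mathbf r\mathbf s^T]$. Hence

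$$\mathbb E[\mathbf s-\mathbf r]=0,\qquad \mathbb E\big[(\mathbf s-\mathbf r)(\mathbf s+\mathbf r)^T\big]=0. \tag{1}$$

Let $U$ be the reflection along the span $D$ of the coordinates of $\mathbf s-\mathbf r$. It negates $\mathbf s-\mathbf r$, and by (1) it fixes $\mathbf s+\mathbf r$ and the constant $1$. So $U\mathbf s=\mathbf r$. Put $\mathbf R=U\mathbf M$. By linearity $X^T\mathbf R=U\mathbf s=\mathbf r$, and

$$\mathbb E[\mathbf R_i]=\langle U\mathbf M_i,U1\rangle=\mathbb E[\mathbf M_i],\qquad \mathbb E[\mathbf R_i\mathbf R_j]=\langle U\mathbf M_i,U\mathbf M_j\rangle=\mathbb E[\mathbf M_i\mathbf M_j].\qquad ∎$$

For comparison, the proof in [3] defines $\mathbf R=K\mathbf r+(\mathbb I-KX^T)\mathbf M$, where $K=\Sigma X\Sigma_X^\dagger$ and $\dagger$ is the pseudo-inverse. It then requires

$$K\Sigma_XK^T+(\mathbb I-KX^T)\Sigma(\mathbb I-KX^T)^T=\Sigma
\qquad\text{and}\qquad
(\mathbb I-\Sigma_X\Sigma_X^\dagger)(\mathbf s-\mathbf r)=0.$$

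The first identity is left to the reader there, and follows by expanding and using the Moore–Penrose relations. The second handles singular $\Sigma_X$ and takes another moment calculation. Writing $U\mathbf M$ in coordinates would recover the same vector, but our proof needs neither the formula nor these two identities.

In [3] the projection is also described as always many-to-one. If this means non-injective, it needs a condition, as $X=\mathbb I$ shows. The reflection gives the exact condition, which holds for instance whenever $\Sigma\succ0$ and $d<m$.

**Proposition 1** *If $X^T$ is injective on the range of $\Sigma$, the pre-image in Theorem 1 is unique. Otherwise every $\mathbf r\sim(\mu_X,\Sigma_X)$ has pre-images with infinitely many different distributions.*

**Proof:** If $\mathbf R\sim(\mu,\Sigma)$, then $a^T\mathbf R$ has variance zero for each $a\in\ker\Sigma$. So $\mathbf R-\mu$ lies in the range of $\Sigma$, which gives the first claim.

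Otherwise, choose $w=\Sigma v\neq0$ with $X^Tw=0$, scaled so that $v^T\Sigma v=1$. Then $v^T\mathbf M$ is uncorrelated with both $\mathbf s$ and $\mathbf r$. It therefore lies in $D^\perp$, and $v^T\mathbf R=v^T\mathbf M$. To vary this distribution, take

$$\mathbf M=\mu+w\mathbf z+\mathbf G,\qquad \mathbf z\sim(0,1),\quad \mathbf G\sim\mathcal N(0,\Sigma-ww^T), \tag{2}$$

with $\mathbf z,\mathbf G,\mathbf r$ independent. Here $\Sigma-ww^T\succeq0$ by Cauchy–Schwarz, and $v^T\mathbf G$ has variance zero. Thus $v^T\mathbf R=v^T\mu+\mathbf z$, where $\mathbf z\sim(0,1)$ is arbitrary. ∎

The same reflection handles prior information about the shape of the distribution.

**Definition 1** *Let $\mathbf Y$ be a random vector with mean zero.*

- *It is **symmetric** if $\mathbf Y$ and $-\mathbf Y$ have the same distribution.*
- *It is **log-concave** if it has a log-concave density on some affine subspace, point masses included.*¹
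- *It is **linear unimodal** if every $a^T\mathbf Y$ is unimodal about $0$, that is, has a c.d.f. convex on $(-\infty,0)$ and concave on $(0,\infty)$.*

We write $\mathbf R\sim(\mu,\Sigma)_S$, $(\mu,\Sigma)_L$ or $(\mu,\Sigma)_{SU}$ when $\mathbf R\sim(\mu,\Sigma)$ and $\mathbf R-\mu$ is, respectively, symmetric, log-concave, or symmetric and linear unimodal.

To know that $X^T$ maps the log-concave family into its counterpart at all, one needs Prékopa's theorem [9]: *every marginal of a log-concave density is log-concave.* This is the only result we import. The closure facts below are classical. The unimodal case is due to Wintner, and we include the standard mixture proof; see [10].

**Lemma 1** *Each of the properties $S$, $L$ and $SU$ of mean-zero vectors is preserved by linear maps and by independent sums.*

**Proof:** For $S$ both claims are immediate.

For $L$, a linear map from an affine subspace onto its image is a coordinate projection in suitable affine coordinates, so Prékopa's theorem applies. An independent pair has a product density, which is log-concave, and the sum is a linear image of the pair.

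For $SU$, the claim about linear maps follows from the definition, and the claim about sums reduces to one dimension. A symmetric unimodal distribution on the line consists of a possible atom at $0$ and an even density that is nonincreasing on $(0,\infty)$. Slicing the density horizontally expresses the distribution as a mixture of uniform distributions on intervals $[-a,a]$, $a\ge0$. The convolution of two such uniforms is a point mass at $0$ or has an even trapezoidal density, possibly rectangular or triangular. Each of these is symmetric and unimodal about $0$, and so is any mixture of them. ∎

**Theorem 2 (Restricted Families)** *For all $\mu$, $\Sigma\succeq0$ and $X$, and each $F\in\{S,L,SU\}$, the map $X^T$ sends $(\mu,\Sigma)_F$ into $(\mu_X,\Sigma_X)_F$. Every $\mathbf r\sim(\mu_X,\Sigma_X)_F$ equals $X^T\mathbf R$ for some $\mathbf R\sim(\mu,\Sigma)_F$, and Proposition 1 holds within each family.*

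**Proof:** The first claim is part of Lemma 1. For the second, run the proof of Theorem 1 with $\mathbf M\sim(\mu,\Sigma)_F$; a Gaussian serves for all three families. The reflection moves each variable by an element of $D$, so $\mathbf R-\mathbf M=A(\mathbf r-\mathbf s)$ for some constant matrix $A$. Hence

$$\mathbf R-\mu=A(\mathbf r-\mu_X)+(\mathbb I-AX^T)(\mathbf M-\mu),$$

which has property $F$ by Lemma 1.²

For the last claim, let $\mathbf z$ in (2) have density proportional to $e^{-|t/c_p|^p}$, where $p\ge1$ and $c_p$ gives variance one. These distributions are distinct and have all three properties, so Lemma 1 places each resulting $\mathbf M$ in $(\mu,\Sigma)_F$. ∎

The reduction of worst-case expectations in [3] follows at once, since $X^T\mathbf R$ and $\mathbf r$ range over the same distributions.

**Corollary 1** *For every measurable $g$ for which the expectations are defined,*

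$$\sup_{\mathbf R\sim(\mu,\Sigma)}\mathbb E[g(X^T\mathbf R)]=\sup_{\mathbf r\sim(\mu_X,\Sigma_X)}\mathbb E[g(\mathbf r)]. \tag{3}$$

*The same holds with $S$, $L$ or $SU$ imposed on both sides.*

## 3 Application to Worst-case Scenarios

A worst-case distribution is easier to use as a stress test if it has few scenarios. Adjoining an independent $\mathbf M$ multiplies the number of sample points. This can be avoided by reflecting one coordinate at a time, which makes independence unnecessary.

**Proposition 2** *If a probability space carries $\mathbf r\sim(\mu_X,\Sigma_X)$ and some $\mathbf M\sim(\mu,\Sigma)$, with any dependence between them, then it carries an $\mathbf R\sim(\mu,\Sigma)$ with $X^T\mathbf R=\mathbf r$.*

**Proof:** Suppose $\mathbf s=X^T\mathbf M$ agrees with $\mathbf r$ in all coordinates $i<j$, which is vacuous for $j=1$. Since $\mathbf s$ and $\mathbf r$ have the same first two moments, $\mathbf s_j-\mathbf r_j$ is orthogonal to $1$ and to $\mathbf s_j+\mathbf r_j$. For $i<j$ we also have

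$$\langle\mathbf s_j-\mathbf r_j,\mathbf s_i\rangle=\langle\mathbf s_j,\mathbf s_i\rangle-\langle\mathbf r_j,\mathbf r_i\rangle=0.$$

The reflection $U$ along the span of $\mathbf s_j-\mathbf r_j$ therefore fixes $1,\mathbf s_1,\dots,\mathbf s_{j-1}$ and sends $\mathbf s_j$ to $\mathbf r_j$. So $U\mathbf M\sim(\mu,\Sigma)$, and its projection $U\mathbf s$ agrees with $\mathbf r$ in the first $j$ coordinates. Replace $\mathbf M$ by $U\mathbf M$ and continue through $j=d$. ∎

**Proposition 3** *Let $k=\operatorname{rank}\Sigma$, and let $\mathbf r\sim(\mu_X,\Sigma_X)$ have exactly $n$ support points. The least number of support points of a pre-image $\mathbf R\sim(\mu,\Sigma)$ is $N=\max(n,k+1)$.*

**Proof:** A pre-image needs at least $n$ points to project to $\mathbf r$, and at least $k+1$ points to have a covariance of rank $k$.

Conversely, by splitting atoms, realize $\mathbf r$ on a space of $N$ points of positive probability. The mean-zero variables on this space form a subspace of dimension $N-1\ge k$. Choose $k$ orthonormal ones as the coordinates of a vector $\mathbf Z$. Write $\Sigma=CC^T$ with $C\in\mathbb R^{m\times k}$, and apply Proposition 2 to $\mathbf M=\mu+C\mathbf Z$. ∎

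**Portfolio selection:** Consider $m$ assets with $\Sigma\succ0$ and a portfolio vector $X$. Whenever a two-point distribution attains the right side of (3), a distribution with $m+1$ scenarios attains the left side. No distribution with covariance $\Sigma$ has fewer.

## 4 Concluding Remarks

Prescribing a mean and a covariance amounts to prescribing the inner products among $1,\mathbf R_1,\dots,\mathbf R_m$. Every linear isometry of $L^2$ that fixes $1$ respects these constraints and commutes with $X^T$. The projection property thus asks only for such an isometry taking $X^T\mathbf M$ to $\mathbf r$, and (1) supplies one. Shape constraints require independence as well, so Propositions 2 and 3 are asserted only for the unrestricted family.

## Footnotes

¹ This is the usual notion of a log-concave distribution, equivalent to the one in [4; 10]. Definition 1 of [3] is worded in terms of the c.d.f., but the usual notion is the one their closure lemma requires. Under the c.d.f. wording the projection property fails already for $m=d=1$ and $X=-1$. If $\mathbf r$ has the log-concave c.d.f. $1-t^{-3}$ on $t\ge1$, its only pre-image $-\mathbf r$ has the strictly log-convex c.d.f. $|t|^{-3}$ on $t\le-1$.

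² The existence of a log-concave pre-image does not depend on Prékopa's theorem. Put $B=\mathbb I-AX^T$. The map $y\mapsto(X^Ty,By)$ is injective because $AX^T+B=\mathbb I$, and it sends $\mathbf R$ to the independent pair $(\mathbf r,B\mathbf M)$. For Gaussian $\mathbf M$ this pair has a log-concave product density, and a linear change of variables gives a log-concave density for $\mathbf R$.
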